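# The Volume of the Sample Minkowski Polytope in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered sample of size $n$ in $\mathbb R^d$ determines, through Minkowski's existence theorem, a polytope $P_n$ that converges for fixed $d$ to a convex body $K$. We let $d\to\infty$ and put $\rho=(1-(d/n)^{2/d})^{1/2}$. We prove that $V(P_n)\ge(1-o_p(1))\rho V(K)$ whenever $n$ is superpolynomial in $d$ and in the $L^2$–$L^1$ moment ratio of the distribution. For log-concave distributions, $n/d\to\infty$ suffices. Gaussian samples attain the bound. In the superpolynomial range, no estimator locates $V(K)$ within an asymptotically smaller factor than $1/\rho$ in the worst case. For standard Gaussian samples with $n/d\to\alpha\in(1,\infty)$, we find the limit of $\sqrt d\,V(P_n)/V(K)$ and show that most facet hyperplanes are nearly tangent to one ball.

## 1. Introduction

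Limit theorems for the sample Minkowski polytope go back to Bonetti and Vitale [6]. This polytope $P_n$ has one facet for each of $n$ centered observations in $\mathbb R^d$, and they showed that it converges to a convex body $K$ determined by the distribution. Rates can be derived from stability estimates for Minkowski's problem [7], [13]; see Abdallah and Mérigot [1]. These results concern a fixed dimension, with constants depending on $d$ and $K$. They leave open how much data the method needs when there are many variables.

We answer this question for the volume. The governing quantity is

$$\rho_{n,d}=\sqrt{1-(d/n)^{2/d}}.$$

As $d\to\infty$ and $n/d\to\infty$, a Gaussian sample recovers asymptotically the fraction $\rho_{n,d}$ of the volume of $K$. Every log-concave distribution recovers at least this fraction and at most a constant multiple of it. The lower bound, with the same sharp constant, holds for arbitrary distributions once $n$ is superpolynomial in $d$ and in a moment ratio. No smoothness or symmetry is needed. In that range we also show that no other use of the data gives a better worst-case guarantee. Finally, we determine the different constant that appears for Gaussian samples of size proportional to $d$.

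The order $\sqrt{\log(n/d)/d}$ is familiar from polytopal approximation of the ball and from the hardness of computing volume [5], [9], [10]; see [4] and [11] for recent work. Our main difficulty is that $P_n$ is defined implicitly, as the solution of a minimum problem over all convex bodies. Bounding its volume from below amounts to proving Minkowski's inequality from $n$ random normals, for all test bodies at once. Randomized isoperimetric inequalities are usually proved by symmetrization [19]. We instead insert Gaussian noise into Gromov's transport proof of the isoperimetric inequality [12], and then sample by the soft covering method of Wyner [25]. The closest precedent known to us is the information-constrained transport inequality of Bai, Wu, and Özgür [3], where a factor of the same form arises for a Gaussian marginal.

## 2. Background and Preliminaries

Let $d\ge2$. We write $B$ for the unit ball, $V$ for volume, and $\omega_d=V(B)$. Convex bodies have interior points, $h_L$ is the support function of $L$, and $\operatorname{rad}L=\max_{x\in L}\|x\|$. The vector $G$ is standard normal and independent of everything else, $\gamma$ denotes both its law and its density, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants. Standard facts are taken from [2] and [20].

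Let $X$ have a law $\mu$ with finite second moments that is not concentrated on a hyperplane. By Minkowski's theorem, the measure

$$\varphi(\,\cdot\,)=E\Big[\|X-EX\|\,;\ \tfrac{X-EX}{\|X-EX\|}\in\cdot\,\Big]$$

is the surface area measure of a unique convex body $K=K(\mu)$ with Steiner point at the origin. If $\mu_n$ is the empirical measure of iid copies $X_1,\dots,X_n$, the *sample Minkowski polytope* is $P_n=K(\mu_n)$. We do not require absolute continuity, and we set $V(P_n)=0$ if the sample lies in a hyperplane.

Define the translation-invariant functionals

$$H(L)=Eh_L(X-EX),\qquad H_n(L)=\frac1n\sum_{i=1}^n h_L(X_i-\overline X_n).$$

Minkowski's inequality says that $H(L)\ge dV(K)^{1-1/d}V(L)^{1/d}$, with equality for homothets of $K$. Hence

$$m(\mu):=\inf\{H(L):V(L)=\omega_d\}=d\,\omega_d^{1/d}V(K)^{1-1/d}.$$

The same holds for $\mu_n$, so

$$\frac{V(P_n)}{V(K)}=\left(\frac{m(\mu_n)}{m(\mu)}\right)^{d/(d-1)}.\tag{1}$$

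Since $K(\gamma)$ is a ball, $m(\gamma)=E\|G\|\sim\sqrt d$.

Our moment ratio is

$$\kappa=\sup_{\theta\ne0}\frac{E\langle X-EX,\theta\rangle^2}{(E|\langle X-EX,\theta\rangle|)^2}.$$

It equals $\pi/2$ for Gaussian laws, and by Borell's lemma it is at most $C$ for log-concave laws. An invertible affine map of the data multiplies $m(\mu)$ and $m(\mu_n)$ by the same factor, and so changes neither (1) nor $\kappa$. We may therefore take $X$ to be *isotropic*, with mean zero and identity covariance.

For isotropic $X$ put

$$H_n^0(L)=\frac1n\sum_{i=1}^nh_L(X_i),\qquad W_n=\sup_{\|\theta\|=1}\Big|\frac1n\sum_{i=1}^n|\langle X_i,\theta\rangle|-E|\langle X,\theta\rangle|\Big|.$$

A variance computation, together with symmetrization and contraction [16], gives

$$E\|\overline X_n\|\le\sqrt{d/n},\qquad EW_n\le4\sqrt{d/n}.\tag{2}$$

If $L$ contains $0$ and $x$, then $h_L(y)\ge\frac12(|\langle x,y\rangle|+\langle x,y\rangle)$. Thus, whenever $0\in L$,

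$$H(L)\ge\frac{\operatorname{rad}L}{2\sqrt\kappa},\qquad \min\{H_n(L),H_n^0(L)\}\ge\frac{\operatorname{rad}L}{2}\Big(\frac1{\sqrt\kappa}-W_n-\|\overline X_n\|\Big).\tag{3}$$

We also use the Brenier–McCann theorem [8], [18]. For probability densities $f,g$ with finite second moments, there is a convex function $\psi$ whose gradient carries $f$ to $g$, and $f=g(\nabla\psi)\det D^2\psi$ holds $f$-almost everywhere. Here $D^2\psi$ is the absolutely continuous part of the distributional Hessian. The singular part is positive semidefinite.

## 3. A Lower Bound for All Distributions

The main estimate is nonasymptotic.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\rho,\varepsilon\in(0,1)$, $n>d$, and $I=-\frac d2\log(1-\rho^2)$. Suppose that either*

(a) $\sqrt{\log n}\ge\sqrt I+C\sqrt{\log(\kappa d/\varepsilon)}$, *or*

(b) *$X$ is log-concave and* $\sqrt{\log(n/d)}\ge\sqrt I+C\sqrt{\log((2+I)/\varepsilon)}$.

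*Then, with probability at least $1-\varepsilon$,*

$$V(P_n)\ge[(1-\varepsilon)\rho]^{d/(d-1)}\,V(K).$$

*If $EX=0$, then on the same event every convex body $L$ containing the origin satisfies*

$$\frac1n\sum_{i=1}^nh_L(X_i)\ge(1-\varepsilon)\rho\,dV(K)^{1-1/d}V(L)^{1/d}.\tag{4}$$

*Proof.* Both assertions are invariant under invertible linear maps, and the first also under translations, so take $X$ isotropic. Let $\ell\ge1$ be chosen later, and set

$$\sigma^2=1-\rho^2,\qquad R^2=d+2\sqrt{d\ell}+2\ell,\qquad \log M=(\sqrt I+3\sqrt\ell)^2.$$

Lemma 1 below attaches to $X$ a random vector $A$ with $\|A\|\le R$. Enlarge the probability space so that the pairs $(X_i,A_i)$ are iid copies of $(X,A)$.

Let $r_a$ be the density of $\rho a+\sigma G$ with respect to $\gamma$. Split it as $r_a'+r_a''$, where $r_a'=r_a1\{r_a\le M\}$, and define

$$F_n(y)=\frac1n\sum_{i=1}^nX_i\,r'_{A_i}(y),\qquad D_n=\int\|F_n-EF_n\|\,d\gamma,\qquad D=\int\|E[Xr_A''(y)]\|\,\gamma(dy).$$

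Since $\int(r_a')^2d\gamma\le M$, independence gives $ED_n^2\le dM/n$. By (2), the variable $\Delta=D_n+D+W_n+\|\overline X_n\|$ satisfies

$$E\Delta\le6\sqrt{dM/n}+D.$$

Now let $L$ be any convex body with $0\in L$ and $V(L)=\omega_d$, and let $S:\mathbb R^d\to L$ be the map given by Lemma 1. As $r_a'\,d\gamma$ has mass at most one, $\int Sr_a'\,d\gamma\in L$. Therefore

$$H_n^0(L)\ge\int\langle S,F_n\rangle\,d\gamma\ge E\langle X,S(\rho A+\sigma G)\rangle-(D_n+D)\operatorname{rad}L.$$

Also $H_n(L)\ge H_n^0(L)-\|\overline X_n\|\operatorname{rad}L$. If $J$ denotes either $H_n(L)$ or $H_n^0(L)$, Lemma 1 yields

$$J+\Delta\operatorname{rad}L\ge(1-2e^{-\ell/2})\rho\,m(\mu).\tag{5}$$

The essential point is that $\Delta$ does not depend on $L$.

Suppose that

$$e^{-\ell/2}\le\varepsilon/4,\qquad \sqrt\kappa D\le\varepsilon^2/16,\qquad n\ge96^2\kappa dM/\varepsilon^4.\tag{6}$$

Then $\sqrt\kappa\,E\Delta\le\varepsilon^2/8$, so $\sqrt\kappa\Delta\le\varepsilon/8$ with probability at least $1-\varepsilon$. On this event (3) gives $\operatorname{rad}L\le4\sqrt\kappa J$, and (5) gives

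$$(1+\varepsilon/2)J\ge(1-\varepsilon/2)\rho\,m(\mu).$$

Thus $J\ge(1-\varepsilon)\rho\,m(\mu)$ for all such $L$, which proves both assertions. It remains to arrange (6).

In case (a), Lemma 2 below gives $D\le2\sqrt d\,e^{-\ell}$. Take $\ell=\log(32\sqrt{\kappa d}/\varepsilon^2)$. The first two conditions in (6) then hold, and the third follows from (a) if $C$ is large enough.

In case (b), choose a measurable unit vector field $\theta(y)$ in the direction of $E[Xr''_A(y)]$. For $t>0$, bound $\langle X,\theta(y)\rangle$ by $t+(\langle X,\theta(y)\rangle-t)_+$. Lemma 2 and the Cauchy–Schwarz inequality give

$$D\le2te^{-\ell}+e^{(5I+4\ell)/2}\sup_{\|\theta\|=1}\big(E(\langle X,\theta\rangle-t)_+^2\big)^{1/2}.$$

The supremum is at most $Ce^{-ct}$ by Borell's lemma. Taking $t$ to be a large multiple of $I+\ell$, we get $D\le C(I+\ell)e^{-\ell}$. Since $\kappa\le C$, the first two conditions in (6) hold when $\ell$ is a large absolute multiple of $\log((2+I)/\varepsilon)$. The third then follows from (b). □

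**Lemma 1.** *In the notation above, there is a random vector $A$, defined jointly with $X$ and satisfying $\|A\|\le R$, with the following property. For each convex body $L$ of volume $\omega_d$ there is a Borel map $S:\mathbb R^d\to L$ such that*

$$E\langle X,S(\rho A+\sigma G)\rangle\ge(1-2e^{-\ell/2})\rho\,m(\mu).$$

*Proof.* We use the chi-square bounds [15]

$$P(\|G\|>R)\le e^{-\ell},\qquad P(\|G\|^2<d-2\sqrt{d\ell})\le e^{-\ell}.\tag{7}$$

Put $\beta=\gamma(RB)$ and

$$w(a)=(2\pi)^{-1/2}\exp\Big(-\frac{\rho^2\|a\|^2+\sigma^2d}{2d}\Big)=\gamma(a)^{1/d}\exp\Big(\frac{\sigma^2(\|a\|^2-d)}{2d}\Big).$$

We first construct $A$. Let $\nabla u$ be the Brenier map from the uniform law on $K$ to $\gamma$ conditioned on $RB$. Extend $u$ to an $R$-Lipschitz convex function on $\mathbb R^d$ by taking the supremum of its supporting affine functions at interior points of $K$. Since $\gamma(\nabla u)\det D^2u=\beta/V(K)$ almost everywhere on $K$,

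$$\int_Kw(\nabla u)(\det D^2u)^{1/d}=\beta^{1/d}V(K)^{1-1/d}\,E\Big[e^{\sigma^2(\|G\|^2-d)/2d}\ \Big|\ \|G\|\le R\Big].$$

The variable $\|G\|^2-d$ has mean zero and variance $2d$. By $e^x\ge1+x$, Cauchy–Schwarz, and (7), the conditional expectation is at least

$$1-\frac{\sqrt{2d}\,e^{-\ell/2}}{2d\beta}\ge1-e^{-\ell/2}.$$

The integral therefore strictly exceeds $(1-2e^{-\ell/2})V(K)^{1-1/d}$.

The gradients and Hessians of mollifications of $u$ converge almost everywhere to $\nabla u$ and $D^2u$. By Fatou's lemma, one of these gradients is a smooth map $T:\mathbb R^d\to RB$, with $DT$ symmetric and positive semidefinite, such that

$$\int_Kw(T)(\det DT)^{1/d}\ge(1-2e^{-\ell/2})V(K)^{1-1/d}.\tag{8}$$

Disintegrate surface measure on $\partial K$ with respect to the outer normal $\nu$. Given $X\neq0$, draw $Z\in\partial K$ from the conditional law at $X/\|X\|$. If $X=0$, let $Z$ be any fixed boundary point. The definition of $\varphi$ and the divergence theorem give, for every smooth vector field $\Psi$,

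$$E\langle X,\Psi(Z)\rangle=\int_{\partial K}\langle\nu,\Psi\rangle=\int_K\operatorname{div}\Psi.\tag{9}$$

Set $A=T(Z)$.

Given $L$, let $S=\nabla\psi$ be the Brenier map from $\gamma$ to the uniform law on $L$, redefined on a null set to take values in $L$. Then $\det D^2\psi=\omega_d\gamma$ almost everywhere. The map $\overline S(a)=ES(\rho a+\sigma G)$ is smooth, and as symmetric matrices

$$D\overline S(a)\ge\rho\,E\,D^2\psi(\rho a+\sigma G).$$

Concavity of $\det^{1/d}$, followed by Jensen's inequality for the exponential, shows that

$$(\det D\overline S(a))^{1/d}\ge\rho\,\omega_d^{1/d}E\big[\gamma(\rho a+\sigma G)^{1/d}\big]\ge\rho\,\omega_d^{1/d}w(a).$$

A product of two positive semidefinite matrices has nonnegative eigenvalues. We may therefore apply (9) to $\overline S\circ T$ and use the arithmetic–geometric mean inequality:

$$E\langle X,\overline S(A)\rangle=\int_K\operatorname{tr}\big(D\overline S(T)\,DT\big)\ge d\rho\,\omega_d^{1/d}\int_Kw(T)(\det DT)^{1/d}.$$

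The assertion follows from (8). □

**Lemma 2.** *If $\|a\|\le R$, then $\int r_a''\,d\gamma\le2e^{-\ell}$ and $\int r_a^2\,d\gamma\le e^{5I+4\ell}$.*

*Proof.* Note that $\rho^2d\le2I$ and $R\le\sqrt d+\sqrt{2\ell}$. Direct computation gives

$$\log r_a(\rho a+\sigma G)=I+\tfrac12\rho^2(\|a\|^2-\|G\|^2)+\rho\sigma\langle a,G\rangle.$$

With probability at least $1-2e^{-\ell}$, we have $\|G\|^2\ge d-2\sqrt{d\ell}$ and $\langle a,G\rangle\le R\sqrt{2\ell}$. The right side is then at most

$$I+(2+\sqrt2)\rho\sqrt{d\ell}+3\ell\le\log M.$$

This is the first bound. For the second, a Gaussian integration yields

$$\int r_a^2\,d\gamma=(1-\rho^4)^{-d/2}\exp\frac{\rho^2\|a\|^2}{1+\rho^2}\le e^{I+\rho^2(2d+4\ell)}\le e^{5I+4\ell}.\qquad\square$$

## 4. Law of Large Numbers

From now on $d\to\infty$, and both $n$ and the law of $X$ may depend on $d$.

**Theorem 2.** *Suppose either that $\log n/\log(\kappa d)\to\infty$, or that $X$ is log-concave and $n/d\to\infty$. Then*

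(i) $(1-o_p(1))\rho_{n,d}\le V(P_n)/V(K)\le1+o_p(1)$;

(ii) *if $X$ is Gaussian,* $V(P_n)/V(K)=(1+o_p(1))\rho_{n,d}$;

(iii) *if $X$ is log-concave, $V(P_n)/V(K)\le C\rho_{n,d}$ with probability tending to one.*

*Proof.* Take $X$ isotropic. Eventually $d^{-1/2}\le\rho_{n,d}\le1$, so the exponent in (1) is immaterial and it suffices to estimate $m(\mu_n)/m(\mu)$.

Fix $\varepsilon\in(0,1)$ and define $\rho$ by $I=(1-\varepsilon)\log(n/d)$. Theorem 1 applies for large $d$. Concavity of $I\mapsto1-e^{-2I/d}$ gives $\rho^2\ge(1-\varepsilon)\rho_{n,d}^2$, and the lower bound in (i) follows.

For the upper bound, $m(\mu_n)/m(\mu)\le H_n(K)/H(K)$. Since $Eh_K(X)^2\le d(\operatorname{rad}K)^2$, (2) and (3) give

$$E|H_n(K)-H(K)|\le2\sqrt{d/n}\,\operatorname{rad}K\le4\sqrt{\kappa d/n}\,H(K)=o(H(K)).$$

Next, $\frac1n\sum\|X_i-\overline X_n\|\le\sqrt d+o_p(1)$ by Chebyshev's inequality and (2). Lemma 3 below therefore gives

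$$m(\mu_n)\le(1+o_p(1))\rho_{n,d}\sqrt d.$$

As $m(\gamma)\sim\sqrt d$, this proves (ii).

For (iii) we need $m(\mu)\ge c\sqrt d$. By the solution of the slicing problem [14], an isotropic log-concave density is bounded by $C^d$. If $V(L)=\omega_d$, the Blaschke–Santaló inequality lets us translate $L$ so that $0\in\operatorname{int}L$ and $V(L^\circ)\le\omega_d$. For small $c$ we then have

$$P(h_L(X)\le c\sqrt d)\le C^d(c\sqrt d)^d\omega_d\le\tfrac12,$$

so $H(L)\ge c\sqrt d/2$. □

The next estimate is classical in substance [5], [9], [10]. We include the argument because we need the constant.

**Lemma 3.** *Let $n/d\to\infty$. Uniformly over intersections $Q\supset B$ of at most $n$ halfspaces,*

$$(V(Q)/\omega_d)^{1/d}\ge(1-o(1))/\rho_{n,d}.$$

*Consequently $m(\mu)\le(1+o(1))\rho_{n,d}E\|X-EX\|$, uniformly over laws supported on at most $n$ points.*

*Proof.* Passing to subsequences, we may assume that $\log n/d$ either tends to zero or stays bounded away from zero.

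In the first case put $t=\sqrt{2\log(n/d)}\sim\rho_{n,d}\sqrt d$. By Šidák's inequality [22], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence

$$\gamma(tQ)\ge(2\Phi(t)-1)^n\ge\big(1-d/(nt)\big)^n=e^{-o(d)}.$$

The centered ball with the same volume as $tQ$ has at least this Gaussian measure. By (7), its radius is at least $(1-o(1))\sqrt d$, as required.

In the second case put $s=\sqrt{1-n^{-2/d}}\sim\rho_{n,d}$. The set $B\setminus sQ$ is covered by $n$ caps, each contained in a half-ball of radius $n^{-1/d}$. Thus $V(sQ)\ge\omega_d/2$.

For the consequence, let $y_i$ be the values of $X-EX$ and take $Q=\{x:\langle x,y_i\rangle\le\|y_i\|\text{ for all }i\}$. Every convex body $L\subset Q$ has $H(L)\le E\|X-EX\|$, and it remains to rescale. □

**Example.** For a Gaussian sample of size $n=\lfloor e^{ad}\rfloor$ with $a>0$, the ratio $V(P_n)/V(K)$ tends in probability to $\sqrt{1-e^{-2a}}$. For $n=\lfloor d^q\rfloor$ with $q>1$, it is asymptotic to $\sqrt{2(q-1)\log d/d}$.

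Macbeath [17] showed by symmetrization that ellipsoids are the hardest bodies to approximate in volume by inscribed polytopes. Theorem 1 gives an asymptotic counterpart for circumscribed polytopes.

**Corollary.** *Let $\log n/\log d\to\infty$. Every convex body $K_0\subset\mathbb R^d$ lies in a polytope $Q$ with at most $n$ facets such that*

$$(V(Q)/V(K_0))^{1/d}\le(1+o(1))/\rho_{n,d},$$

*uniformly in $K_0$. For ellipsoids this bound cannot be improved asymptotically.*

*Proof.* By John's theorem assume that $B\subset K_0\subset dB$. Draw $Z\in\partial K_0$ with density $\langle z,\nu(z)\rangle/(dV(K_0))$, and put $X=\nu(Z)/\langle Z,\nu(Z)\rangle$. Then $\varphi$ is the surface area measure of $K_0$ divided by $dV(K_0)$. Thus $EX=0$ and $dV(K)^{1-1/d}=V(K_0)^{-1/d}$.

We have $\|X\|\le1$. For unit $\theta$, Cauchy's projection formula gives

$$E|\langle X,\theta\rangle|=\frac{2V_{d-1}(K_0|\theta^\perp)}{dV(K_0)}\ge d^{-2}.$$

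Hence $\kappa\le d^2$. Let $Q=\{x:\langle X_i,x\rangle\le1,\ i\le n\}$, which contains $K_0$. Apply (4) to $L=Q\cap tB$, with $\rho$ as in the proof of Theorem 2, and let $t\to\infty$. The left side of (4) is at most one, which gives the bound. Sharpness is Lemma 3. □

## 5. Minimax Theorem

Theorem 2 places $V(K)$ asymptotically between $V(P_n)$ and $V(P_n)/\rho_{n,d}$. We now show that no statistic guarantees a smaller ratio of endpoints. The proof uses moment matching, as in the estimation of support size [24].

**Theorem 3.** *Let $\mathcal M$ be the class of laws with $\kappa\le\kappa_d$, where $\kappa_d\ge2$ and $\log n/\log(\kappa_dd)\to\infty$. For each $\varepsilon\in(0,1)$,*

$$\inf_{\mu\in\mathcal M}P\big((1-\varepsilon)V(P_n)\le V(K)\le(1+\varepsilon)V(P_n)/\rho_{n,d}\big)\to1.$$

*On the other hand, for any statistics $\widehat V=\widehat V(X_1,\dots,X_n)$,*

$$\limsup_{d\to\infty}\ \inf_{\mu\in\mathcal M}P\big(\widehat V\le V(K)\le(1-\varepsilon)\widehat V/\rho_{n,d}\big)\le\tfrac12.$$

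*Proof.* The first assertion is Theorem 2(i). For the second, fix $\eta>0$ with $(1-\varepsilon)(1+\eta)<1-2\eta$, and fix an integer $k>1/\eta$.

Interpolation at the nodes $w_0=1$ and $w_i=ib$, $1\le i\le k$, gives $p(0)=\sum c_ip(w_i)$ for all polynomials of degree at most $k$. As $b\to\infty$, Lagrange's formula shows that $c_0\to1$ and the other $c_i$ tend to zero. Fix a large $b$, move the negative terms to the left, and normalize. This produces finitely supported probability measures $\nu_0,\nu_1$ on $[0,\infty)$ with equal moments up to order $k$, with $\nu_0\{0\}\ge1-\eta$ and $\nu_1\{0\}=0$.

Put $\tau=n^{-\eta}$. For $j=0,1$ define

$$\xi_j=\nu_j\{0\}\gamma+\sum_{w>0}\frac{\tau w}{2n}\Pi_{j,w},\qquad \mu^{(j)}=\xi_j/\xi_j(\mathbb R^d),$$

where the $\Pi_{j,w}$ are independent Poisson processes with intensities $2n\nu_j\{w\}(\tau w)^{-1}\gamma$. Thus $\mu^{(j)}$ is a mixture of $\gamma$ and a bounded number of Gaussian empirical measures. The sizes of the latter are of order $n^{1+\eta}\gg d^2$, and the mixture weights tend to $\nu_j\{w\}$.

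By (2) and Chebyshev's inequality, the following hold in probability. The mean of $\mu^{(j)}$ tends to zero in norm, its covariance tends to the identity in operator norm, the first absolute moments of its one-dimensional marginals tend uniformly to $\sqrt{2/\pi}$, and $\int\|x\|\,d\mu^{(j)}\sim\sqrt d$. In particular $\mu^{(j)}\in\mathcal M$ with probability tending to one.

Now $\mu^{(0)}\ge(1-\eta-o_p(1))\gamma$. For $L\ni0$, centering changes $\int h_L\,d\mu^{(0)}$ by at most $o_p(1)\operatorname{rad}L$. By (3) for $\gamma$, it follows that $m(\mu^{(0)})\ge(1-\eta-o_p(1))m(\gamma)$.

With probability tending to one, $\mu^{(1)}$ is supported on at most $N$ points, where $N$ is a fixed multiple of $n^{1+\eta}$. By concavity, $\rho_{N,d}^2\le(1+\eta+o(1))\rho_{n,d}^2$. Write $v=V(K(\gamma))$. Using Lemma 3, we conclude that with probability tending to one

$$V(K(\mu^{(0)}))\ge(1-2\eta)v,\qquad V(K(\mu^{(1)}))\le(1+\eta)\rho_{n,d}\,v.\tag{10}$$

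It remains to compare samples from the two random laws. Given $\xi_j$, generate a Poisson process of intensity $2n\xi_j$. Unconditionally, its points of multiplicities $i=1,2,\dots$ form independent Poisson processes with intensities $a_{j,i}\gamma$, where

$$a_{j,i}=2n\int e^{-\tau w}\frac{(\tau w)^{i-1}}{i!}\,\nu_j(dw).$$

In the expansions in powers of $\tau$, terms of degree at most $k$ agree for $j=0,1$. Hence

$$\sum_i|a_{0,i}-a_{1,i}|=O(n\tau^{k+1})\to0,$$

and the laws of the two processes are at total variation distance $o(1)$. With probability tending to one, each process has at least $n$ points counted with multiplicity. Ordering them at random and keeping the first $n$ produces an iid sample from $\mu^{(j)}$. The unconditional laws of the two samples are therefore also at distance $o(1)$.

Under (10), coverage for $j=1$ requires $\widehat V\le(1+\eta)\rho_{n,d}v$. By the choice of $\eta$, coverage for $j=0$ requires the opposite strict inequality. The two coverage probabilities thus sum to at most $1+o(1)$. □

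## 6. Proportional Gaussian Samples

When $n/d$ stays bounded, the centering of the sample affects the leading term. Put $\lambda=\lambda(t)=\Phi'(t)/\Phi(t)$ and, for $\alpha>1$,

$$c(\alpha)=\min_{t\in\mathbb R}\ (t+\lambda)\,\Phi(t)^{-\alpha}e^{-\alpha\lambda^2/2}.$$

Let $v(t)=1-\lambda(t+\lambda)$ be the variance of a standard normal variable conditioned to lie below $t$. The function $t+\lambda$ has derivative $v$ and increases from $0$ to $\infty$. The expression being minimized has logarithmic derivative $v(1-\alpha+\alpha v)/(t+\lambda)$. Since $v(-\infty)=0$ and $v(\infty)=1$, the minimum is attained at a point where $v=1-1/\alpha$.

**Theorem 4.** *Let $X$ be standard Gaussian, so that $K$ is a ball, say of radius $r$. If $n/d\to\alpha\in(1,\infty)$, then*

$$\sqrt d\,V(P_n)/V(K)\to c(\alpha)$$

*in probability. Moreover, there are random points whose signed distances $\Delta_1,\dots,\Delta_n$ to the facet hyperplanes of $P_n$ satisfy*

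$$\frac1n\sum_{i=1}^n\Big|\frac{\sqrt d\,\Delta_i}{r}-c(\alpha)\Big|\to0\quad\text{in probability}.$$

For prescribed hyperplane distances, volumes of this kind are the subject of Gardner's formula [21]. Here the distances depend on the sample. We control all choices at once through high moments, in the spirit of the multi-sample method of Subag [23].

*Proof.* Let $Y$ be the matrix with rows $Y_i=X_i-\overline X_n$. For unit $x$, the vector $Yx$ has the law of $\zeta=(g_i-\overline g)_{i\le n}$, where the $g_i$ are independent standard normal variables. Orthogonal vectors have independent images. Inequalities between vectors are understood coordinatewise.

Put $Q=P_n/H_n(P_n)=P_n/(dV(P_n))$. Then

$$Q=\{x:Yx\le q^0\},\qquad m(\mu_n)=(\omega_d/V(Q))^{1/d},$$

where $q^0\ge0$ has coordinate mean one. With $\Lambda=-\log c(\alpha)$, the first assertion will follow from (1) once we show that $(V(Q)/\omega_d)^{1/d}\to e^\Lambda$.

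*Boundedness.* Since $\zeta$ and $\overline g$ are independent,

$$P(\|\zeta\|_1\le an)\,P(|\overline g|\le a)\le P(\|g\|_1\le2an)\le(Ca)^n.$$

Apply this on an $a/6$-net of the sphere with at most $(18/a)^d$ points, and use $P(\|Y\|_{\rm op}\le3\sqrt n)\to1$. Because $\alpha>1$, for a small fixed $a$ we get $\|Yx\|_1\ge an\|x\|/2$ for all $x$, with probability tending to one. For $x\in Q$ we have $1=H_n(Q)\ge\|Yx\|_1/(2n)$. Thus $Q\subset RB$ with probability tending to one, for a constant $R=R(\alpha)$.

*Moments.* For $s>0$, define $t$ by $t+\lambda=1/s$, and put $f(s)=\lambda^2/2+\log\Phi(t)$. Then

$$\Lambda=\max_{s>0}\,(\log s+\alpha f(s)).$$

Enlarge $R$ so that a maximizer $s_*$ is at most $R$.

For $q\in\mathbb R^n$ of mean one, let $V_q=V\{x\in RB:Yx\le q\}$. For $\delta\ge0$, let $\mathcal F_{q,\delta}$ be the event that $\|q-Yx-\mathbf1\|_1\ge\delta n$ for every $x\in\mathbb R^d$. We claim that for each fixed positive integer $k$, uniformly in $q$,

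$$E[V_q^k\,;\mathcal F_{q,\delta}]\le\big(\omega_de^{d(\Lambda-\eta)+o(d)}\big)^k.\tag{11}$$

Here $\eta=\eta(\delta)$ does not depend on $k$, is zero for $\delta=0$, and is positive for $\delta>0$.

To prove this, write $V_q^k$ as an integral over $x_1,\dots,x_k\in RB$. Let $x_j'$ be the projection of $x_j$ on the span of its predecessors, and put $s_j=\|x_j-x_j'\|$. Conditionally on the earlier images, $Yx_j$ has the law of $Yx_j'+s_j\zeta$. The vector $q-Yx_j'$ is determined by those images and has mean one. On $\mathcal F_{q,\delta}$ it lies at $\ell_1$-distance at least $\delta n$ from $\mathbf1$.

Replace $\mathcal F_{q,\delta}$ by these $k$ necessary conditions. Successive conditioning then bounds the expected integrand by $\prod_j\pi_\delta(s_j)$, where

$$\pi_\delta(s)=\sup\{P(s\zeta\le p):\ \overline p=1,\ \|p-\mathbf1\|_1\ge\delta n\}.$$

Integrate over $x_k,\dots,x_1$ in turn. A variable with $j$ predecessors contributes at most

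$$(2R)^j(d-j)\,\omega_{d-j}\int_0^Rs^{d-j-1}\pi_\delta(s)\,ds.$$

Use $\pi_\delta\le1$ for $s\le e^{\Lambda-1}$ and Lemma 4 below on the rest of the interval. Since $\omega_{d-j}=\omega_de^{o(d)}$, this proves (11).

*Lower bound.* Lemma 4 gives

$$EV_{\mathbf1}\ge\omega_ds_*^dP(s_*\zeta\le\mathbf1)\ge\omega_de^{d\Lambda-o(d)}.$$

By (11) with $k=2$, $\delta=0$, and the Paley–Zygmund inequality, the event $V_{\mathbf1}\ge\frac12EV_{\mathbf1}$ has probability $e^{-o(d)}$. The matrix $Y$ is standard Gaussian in the space of matrices with zero column sums. By Gaussian concentration, it is within Hilbert–Schmidt distance $o_p(\sqrt n)$ of a matrix $\widetilde Y$ in that event.

The body $L=\{x\in RB:\widetilde Yx\le\mathbf1\}$ satisfies

$$H_n(L)\le1+\frac Rn\sum_i\|Y_i-\widetilde Y_i\|=1+o_p(1).$$

Minkowski's inequality now gives

$$V(Q)^{1/d}\ge\frac{V(L)^{1/d}}{H_n(L)}\ge(1-o_p(1))\,\omega_d^{1/d}e^\Lambda.\tag{12}$$

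*Upper bound.* Fix $\varepsilon>0$. Round each coordinate of $q^0$ up to a multiple of $\varepsilon$, and divide by the resulting mean to obtain $q^*$. When $Q\subset RB$,

$$V(Q)\le(1+\varepsilon)^dV_{q^*},\qquad\|q^*-q^0\|_1\le2\varepsilon n.$$

The vector $q^*$ belongs to a deterministic set of size at most $2^{(2+1/\varepsilon)n}$. Choose $k$ with $k\varepsilon>\alpha(2+1/\varepsilon)$. By (11), Markov's inequality, and a union bound, with probability tending to one

$$V(Q)\,1_{\mathcal F_{q^*,\delta}}\le\omega_de^{d(\Lambda-\eta+2\varepsilon)}.\tag{13}$$

For $\delta=0$ the indicator equals one. Together with (12), this proves the first assertion.

*Facet distances.* Take $\delta>0$ and $\varepsilon<\min\{\delta,\eta/4\}$. Then (12) and (13) show that $\mathcal F_{q^*,\delta}$ fails with probability tending to one. In that case $\min_x\|q^0-Yx-\mathbf1\|_1\le3\delta n$. As $\delta$ is arbitrary, this minimum is $o_p(n)$.

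For a minimizing $x$, measure distances from the point $dV(P_n)x$. Then

$$q_i^0-\langle Y_i,x\rangle=\frac{\|Y_i\|\,\Delta_i}{dV(P_n)}.$$

We have $\max_i\big|\|Y_i\|/\sqrt d-1\big|=o_p(1)$. Since $dV(K)=rE\|G\|$, the first assertion gives $dV(P_n)=(c(\alpha)+o_p(1))r$. The second assertion follows. □

**Lemma 4.** *Uniformly for $s$ in a compact subset of $(0,\infty)$,*

$$\pi_\delta(s)\le e^{n(f(s)-\eta')+o(n)},$$

*where $\eta'$ depends on $\delta$ and the compact set, is zero for $\delta=0$, and is positive for $\delta>0$. For each fixed $s>0$, also $P(s\zeta\le\mathbf1)\ge e^{nf(s)-o(n)}$.*

*Proof.* Put $b=1/s=t+\lambda$, and let $p$ have mean one. Independence of $\zeta$ and $\overline g$ gives

$$P(s\zeta\le p)\,P(\overline g\le-\lambda)\le\prod_{i=1}^n\Phi(t+b(p_i-1)).$$

Moreover, $P(\overline g\le-\lambda)=e^{-n\lambda^2/2+o(n)}$ uniformly on compact sets.

The function $\chi(y)=\log\Phi(t)+\lambda y-\log\Phi(t+y)$ is strictly convex, with minimum zero at $y=0$. Since $\sum(p_i-1)=0$, the logarithm of the product equals

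$$n\log\Phi(t)-\sum_i\chi(b(p_i-1)).$$

If $\|p-\mathbf1\|_1\ge\delta n$, the positive parts $(p_i-1)_+$ have mean at least $\delta/2$. By Jensen's inequality the last sum is at least $n\chi(b\delta/2)$. Continuity in $s$ gives the upper bound.

For the lower bound, $s\zeta\le\mathbf1$ holds whenever $\max g_i\le b$ and $\overline g>0$. Apply Cramér's theorem to normal variables conditioned to lie below $b$. The probability of this event has exponential rate

$$\inf_{y\ge0}\big[y^2/2+\log\Phi(b-y)\big].$$

The bracket is convex and stationary at $y=\lambda$, so the rate is $f(s)$. □

## 7. Final Remarks

1. The inradius of a convex body is at most $d$ times its volume divided by its surface area. For standard Gaussian samples with $n/d\to\infty$, Theorem 2 therefore puts $P_n$ at Hausdorff distance at least $(1-\rho_{n,d}-o_p(1))r$ from the ball $K$ of radius $r$. In this range, the convergence in [6] can persist on the scale of $r$ only if $\log n/d\to\infty$. We have proved that this condition is sufficient for the volume, but not for the Hausdorff metric.

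2. For general laws and $n$ equal to a large fixed power of $\kappa d$, Theorem 1 gives the order $\rho_{n,d}$ but not the sharp constant. The proportional limit for non-Gaussian data also remains open.

3. The map $x\mapsto q^0-Yx$ in Section 6 identifies $Q$ with the largest section of the regular simplex $\{p\ge0:\overline p=1\}$ parallel to the column space of the centered data. Theorem 4 can thus also be read as a limit theorem for maximal sections of the simplex parallel to a random subspace.
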